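# Splines and Their Knots in Random Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boratyn, Kirsch, Słomczyński, Stolicki and Życzkowski showed that every function of an $n$-player weighted voting game, averaged over uniformly distributed weights, is a spline of degree at most $n-1$ in the quota. We determine exactly which splines on $(1/2,1)$ arise. They are those of class $C^{\rho(q)-2}$ at every $q$, where $\rho$ is an arithmetic function independent of $n$, whose asymptotic growth we find. The largest possible number of knots is $(n/4)^n\exp(O(n^{0.525}\ln n))$. The average power of the largest player has this many knots for almost every power index, but fewer than $n^2$ for the Shapley–Shubik and absolute Penrose–Banzhaf indices. For the normalized Penrose–Banzhaf index we do not count the knots. We prove that its average for the smallest player has the least possible smoothness at each fixed quota $2/3, 3/4, 4/5,\dots$ once $n$ is large enough.

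## 1. Introduction

Let $V=\{1,\dots,n\}$ be a set of $n\ge3$ players. A weight vector $w$ in the probability simplex $\Delta_n$ and a quota $q\in(1/2,1]$ define the *weighted voting game* $G(w,q)$, in which a coalition $S\subset V$ wins if
$$w(S):=\sum_{i\in S}w_i\ge q .$$
Games with the same winning coalitions are identified, so they form a finite set $\mathcal G_n$. We call any function $f:\mathcal G_n\to\mathbb R$ a *statistic*. Throughout, $W$ is uniformly distributed on $\Delta_n$, and the *average* of $f$ is
$$\bar f(q):=\mathbb E\,f(G(W,q)),\qquad 1/2<q<1 .$$

Boratyn et al. (2019, Sec. 5) proved that $\bar f$ is a spline of degree at most $n-1$. Their theorem does not locate the *knots*, where the polynomial formula changes, or describe the behavior there. These questions matter for two reasons. First, the number of knots decides whether an exact piecewise formula can be written down in practice. Second, averaging is meant to remove the arithmetic peculiarities of individual weight vectors, and the knots record which peculiarities survive.

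We answer both questions for general statistics. We attach to every quota a rank $\rho(q)$ and prove that the averages are *precisely* the splines of degree at most $n-1$ that are of class $C^{\rho(q)-2}$ at every $q$ (Theorem 7). Hence the spline theorem admits this refinement and no further one. For a reduced fraction $q=a/b\in(1/2,1)$ we show that
$$\rho(q)\sim\frac1{1-q}+\frac{2\ln b}{\ln\ln b}\qquad(b\to\infty),$$
and we count the possible knots up to a subexponential factor (Theorems 6 and 9). Section 4 applies these results to voting power.

### 1.1. Related work

The closest work is that of Boratyn et al. (2019), who obtained the degree bound by slicing polytopes and computed the case $n=3$. Barthélémy et al. (2013) studied the probability of dummy players. Jelnov and Tauman (2014) and Filmus et al. (2016) studied the Shapley–Shubik index under random weights. We know of no earlier converse to the spline theorem, and of no estimate of the number of knots it requires. Finite sets of critical parameters also occur for scoring committees (arXiv:2612.34911).

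Our count draws on ideas from the theory of binary matrices. Håstad (1994) and Alon and Vũ (1997) used Hadamard-type structure to force weights of size $n^{n/2+o(n)}$. Freixas and Kurz (2014) connected the critical threshold values of simple games with binary determinants. Long intervals of integers have been realized as such determinants by Shah (2020), by Shitov (see the account in Jain, 2026), and in arXiv:2612.32774, where Hadamard blocks serve as radices. Radix expansions, and gadgets converting integer coefficients into binary ones, are thus established tools. Here they must produce a *nonnegative* solution whose total has a prescribed numerator and denominator.

## 2. Rank of a Quota

### 2.1. Definitions

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix. A matrix is *binary* if its entries are $0$ or $1$.

**Definition 1.** A *witness of order $m$* for $q\in(0,1]$ is a nonsingular binary $m\times m$ matrix $A$ together with $w\in\Delta_m$ such that $Aw=q\mathbf 1$. The *rank* $\rho(q)$ is the least order of a witness, or $\infty$ if there is none. The set of *critical quotas* is
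$$K_n:=\{q\in(1/2,1):\rho(q)\le n\}.$$

**Lemma 2.** *Let $x$ be a nonnegative vector with total $\sigma$, and let $x(S_1)=\dots=x(S_d)=1$. If $\mathbf 1$ lies in the span of the indicator vectors of $S_1,\dots,S_d$, then $\rho(1/\sigma)\le d$.*

*Consequently, in a witness of least order, all weights are positive and the solution $c$ of $A^Tc=\mathbf 1$ has no zero coordinate.*

**Proof.** Every point of $\{y\ge0: y(S_i)=1\text{ for all }i\}$ has total $\sigma$. Take a vertex of this polytope. The columns of the constraint matrix on its support are independent, so there are $m\le d$ of them. Selecting $m$ independent rows gives a witness.

If a witness of order $m$ has a zero weight, delete that player and apply the first assertion to $m-1$ independent rows. If $c_i=0$, apply it after deleting row $i$. ∎

**Proposition 3.** *Let $q\in(0,1)$ have finite rank $m$. Then $\rho(1-q)=m$ and $m\ge1/(1-q)$. Moreover, $q$ is rational, and its reduced numerator $a$ divides the determinant of every witness. In particular,*
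$$a\le h_m:=2^{-m}(m+1)^{(m+1)/2}.$$

**Proof.** Let $(A,w)$ be a witness. Then $(J-A)w=(1-q)\mathbf 1$. If $(J-A)y=0$ and $s=\sum y_i$, then $y=sw/q$. Summing gives $s=s/q$, so $y=0$. Hence $(J-A,w)$ is a witness for $1-q$, and the two ranks agree.

No column of $A$ vanishes, so summing the equations of a least witness gives $mq\ge1$. By symmetry, $m(1-q)\ge1$.

Finally, $(\det A)/q=(\det A)\,\mathbf 1^TA^{-1}\mathbf 1$ is an integer, and $h_m$ is Hadamard's bound for binary determinants. ∎

**Remark 4.** The witness $J-I$ shows that $\rho(1-1/m)=m$ for $m\ge2$. Since $h_3=2$ and $h_4<4$, we have
$$K_3=\{2/3\},\qquad K_4=\{3/5,\ 2/3,\ 3/4\}.$$
A witness for $3/5$ has weights $(2,1,1,1)/5$ and rows $\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}$.

### 2.2. Growth of the rank

The restrictions in Proposition 3 are nearly sufficient. The following theorem is proved in Appendix A.

**Theorem 5.** *There is an absolute constant $C$ with the following property. If $p\ge29$ is prime, $q=a/b\in(1/2,1)$ is a reduced fraction, and*
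$$b\le D_p:=\Big(\frac{\sqrt p-3}{2}\Big)^p,$$
*then $\rho(q)\le 1/(1-q)+p+C\ln p$.*

**Theorem 6.** *Uniformly over reduced fractions $q=a/b\in(1/2,1)$, as $b\to\infty$,*
$$\rho(q)=(1+o(1))\Big(\frac1{1-q}+\frac{2\ln b}{\ln\ln b}\Big).$$

**Proof.** By the prime number theorem, the least prime $p\ge29$ with $D_p\ge b$ is asymptotic to $2\ln b/\ln\ln b$. This gives the upper bound.

For the lower bound, put $m=\rho(q)$ and $\sigma=1/(1-q)\le m$. A least witness for $1-q$ gives $Ax=\mathbf 1$, where $x\ge0$ has total $\sigma$. If $d_j$ are the column sums of $A$, then $\sum d_jx_j=m$ and $x_j\le1$.

The columns with $d_j>\ln m$ carry total weight at most $m/\ln m$. Hence at least $\sigma-m/\ln m$ columns have $d_j\le\ln m$. By Proposition 3 and Hadamard's inequality,
$$(b-a)^2\le\prod_jd_j\le(\ln m)^m\,m^{\,m-\sigma+m/\ln m}.$$
Since $b=\sigma(b-a)\le m(b-a)$, it follows that $m\to\infty$ and
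$$\sigma+\frac{2\ln b}{\ln m}\le(1+o(1))\,m .$$
This suffices if $m\le\ln b$. Otherwise $\ln b/\ln\ln b=o(m)$, and $\sigma\le m$ suffices. ∎

## 3. Splines

### 3.1. The space of averages

Let $\mathcal S_n$ be the space of splines on $(1/2,1)$ that have degree at most $n-1$, have all their knots in $K_n$, and are of class $C^{\rho(q)-2}$ at each $q\in K_n$. Such a spline is specified freely by its last polynomial piece and by the differences of adjacent pieces. The difference at $q_0$ is any multiple of $(q-q_0)^{\rho(q_0)-1}$ of degree at most $n-1$. Thus
$$\dim\mathcal S_n=n+\sum_{q\in K_n}\big(n-\rho(q)+1\big).\tag{1}$$

**Theorem 7.** *A function on $(1/2,1)$ is the average of a statistic on $\mathcal G_n$ if and only if it belongs to $\mathcal S_n$.*

For example, whatever the number of players, every average is $C^1$. It is $C^2$ except possibly at $2/3$, and $C^3$ except possibly at $3/5$, $2/3$ and $3/4$.

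We use a theorem of Curry and Schoenberg (1966). A nonconstant linear function of a uniform point of an $N$-dimensional simplex has a piecewise polynomial density of degree at most $N-1$. At a value $t$ taken at exactly $\mu$ vertices, the adjacent pieces differ by a multiple of $(\,\cdot-t)^{N-\mu}$.

Call $x(V)$ the *height* of $x\in\mathbb R^n$. For an $n$-dimensional polytope $P$, let $\operatorname{vol}_P(\sigma)$ be the volume of its section at height $\sigma$.

**Lemma 8.** *The function $\operatorname{vol}_P$ is piecewise polynomial of degree at most $n-1$. Let $d\ge1$, and suppose that every nonempty face of $P$ lying entirely at height $\sigma_0$ has dimension at most $n-d$. Then the pieces adjacent to $\sigma_0$ differ by a multiple of $(\sigma-\sigma_0)^{d-1}$. If there is no such face, they coincide.*

**Proof.** Choose a point in the relative interior of each face, avoiding height $\sigma_0$ unless the whole face lies at that height. These points define a barycentric subdivision, whose simplices correspond to complete flags of faces. A flag contains one face of each dimension. Hence each simplex has at most $n-d+1$ vertices at height $\sigma_0$, and none if no face lies there. Apply the Curry–Schoenberg theorem and sum. ∎

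**Proof of Theorem 7.** Substitute $x=w/q$, so that $S$ wins when $x(S)\ge1$ and the height is $\sigma=1/q$. For a polytope $P$ in the nonnegative orthant,
$$\Pr(W/q\in P)=c_n\,q^{n-1}\operatorname{vol}_P(1/q),\qquad c_n>0.\tag{2}$$
This transformation preserves the degree bound $n-1$ and orders of vanishing.

*Necessity.* By linearity, it suffices to treat the indicator of one game $G$. Let $P_G$ be defined by $x\ge0$, $x(V)\le2$, and the inequalities $x(S)\ge1$ for winning $S$ and $x(S)\le1$ for losing $S$. It has nonempty interior, as one sees by slightly increasing all coordinates of a representation of $G$.

Suppose a face of $P_G$ lies at height $1/q_0\in(1,2)$. Take a point $x$ in its relative interior, with $z$ zero coordinates. Restrict the indicators of the coalitions with $x(S)=1$ to the support of $x$, and let $d$ be the dimension of their span. The face has dimension $n-z-d$.

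The height is constant on the affine hull of the face, so this span contains the restriction of $\mathbf 1$. Lemma 2 gives $\rho(q_0)\le d$. Hence $q_0\in K_n$ and the face has dimension at most $n-\rho(q_0)$. Now apply Lemma 8 and (2). The average is continuous at $q_0$, since almost surely no coalition has weight exactly $q_0$.

*Sufficiency.* Fix $q_0\in K_n\cup\{1\}$, put $m=\rho(q_0)$, and let $m\le d\le n$. We construct a set of games whose probability $F_{q_0,d}$ satisfies
$$F_{q_0,d}(q)=0\quad(q>q_0),\qquad F_{q_0,d}(q)\sim C(q_0-q)^{d-1}\quad(q\uparrow q_0),\tag{3}$$
for some $C>0$.

Take a least witness $(A,w^0)$ and solve $A^Tc=\mathbf 1$. Then $\sum c_i=1/q_0$. By Lemma 2, $w^0>0$ and all $c_i\ne0$. Regard the rows of $A$ as subsets of $\{1,\dots,m\}$, and extend them to coalitions $S_1,\dots,S_m$ as follows. Players $m+1,\dots,d$ belong to none of them. Players $d+1,\dots,n$ belong to exactly those containing player $1$.

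Consider the games in which, for each $i$, the coalition $S_i$ wins if and only if $c_i>0$. Put
$$u_i=c_i\big(x(S_i)-1\big)\quad(i\le m),\qquad u_j=x_j\quad(j>m).$$
These are affine coordinates on $\mathbb R^n$, because $x(S_i)=(A\tilde x)_i$ with
$$\tilde x=\Big(x_1+\sum_{j>d}x_j,\ x_2,\dots,x_m\Big).$$
Furthermore,
$$x(V)=1/q_0+u_1+\dots+u_d .$$
In the chosen games all $u_i\ge0$, so none of them can be represented with a quota above $q_0$.

At height $1/q_0+h$, the vector $(u_1,\dots,u_d)$ ranges over a simplex of volume proportional to $h^{d-1}$. For small $h>0$ we have $\tilde x=w^0/q_0+O(h)>0$ throughout this simplex. The remaining coordinates need only be nonnegative with sum at most $\tilde x_1$. The volume of their range tends to a positive constant, which proves (3).

The functions $F_{q_0,d}$ are linearly independent. Indeed, in a nontrivial combination take the largest $q_0$ that occurs, and then the smallest $d$. By (3), this term dominates as $q\uparrow q_0$. Since $\rho(1)=1$, the number of these functions equals the dimension (1). They belong to $\mathcal S_n$, so they form a basis. ∎

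### 3.2. Number of knots

**Theorem 9.** *For every statistic outside a finite union of proper linear subspaces, the set of knots of the average is exactly $K_n$. Moreover,*
$$|K_n|=(n/4)^n\exp\big(O(n^{0.525}\ln n)\big),$$
*and the same estimate holds for $\dim\mathcal S_n$.*

**Proof.** Having no knot at a given $q\in K_n$ is a linear condition on $f$, and it is nontrivial by Theorem 7.

A critical quota $a/b$ has $a\le h_n$ and $a<b<2a$. Therefore $|K_n|\le h_n^2=O(n(n/4)^n)$.

Conversely, $[y-y^{0.525},y]$ contains a prime for all large $y$ (Baker et al., 2001). Choose a prime $p=n-O(n^{0.525})$ with $3+p+C\ln p\le n$. By Theorem 5, every reduced fraction in $(1/2,2/3)$ with denominator at most $D_p$ is critical. The number of such fractions is at least a constant multiple of $D_p^2$, and
$$\ln D_p^2=p\ln(p/4)-O(\sqrt p)=n\ln(n/4)-O(n^{0.525}\ln n).$$
The dimension estimate follows from (1). ∎

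The critical quotas are those beyond which some voting rule ceases to be available.

**Corollary 10.** *A number $q_0\in(1/2,1)$ belongs to $K_n$ if and only if it is the supremum of the quotas representing some $G\in\mathcal G_n$. The probability of such a game has a knot at $q_0$.*

**Proof.** If $q_0$ is this supremum, the lowest face of $P_G$ lies at height $1/q_0$. Hence $q_0\in K_n$ by the necessity argument above. The probability of $G$ vanishes above $q_0$ and is positive just below it, so $q_0$ is a knot.

Conversely, by (3), one of the finitely many games contributing to $F_{q_0,n}$ has supremum $q_0$. ∎

**Remark 11.** The same game has probability zero above $q_0$, and positive probability just below it, under any positive density on $\Delta_n$. Its probability therefore remains nonanalytic at $q_0$ under every Dirichlet distribution.

## 4. Voting Power

### 4.1. Linear indices

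The absolute and normalized Penrose–Banzhaf indices are
$$\psi_i=2^{1-n}\sum_{S\text{ winning}}\big(2\cdot 1_{i\in S}-1\big),\qquad \beta_i=\frac{\psi_i}{\sum_j\psi_j}.$$
A superscript $\downarrow$ denotes decreasing rearrangement. Both indices, like the Shapley–Shubik index, respect the order of the weights.

**Proposition 12.** *For every $k$, the average absolute Penrose–Banzhaf and Shapley–Shubik indices of the $k$-th largest player have knots only at reduced fractions $a/b$ with $b\le n$. At such a fraction they are of class $C^{\,n-1-\lfloor n/b\rfloor}$.*

**Proof.** Each average is a linear combination of the functions $\Pr(W^\downarrow(S)\ge q)$. The vector $W^\downarrow$ is uniform on the simplex with vertices $(1/j,\dots,1/j,0,\dots,0)$, $1\le j\le n$. The weight of $S$ at the $j$-th vertex is $|S\cap\{1,\dots,j\}|/j$, which can equal $a/b$ only if $b$ divides $j$. Apply the Curry–Schoenberg theorem and integrate once. ∎

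### 4.2. Product moments and general indices

The simplicity of the first moments does not extend to higher ones.

**Proposition 13.** *The product moments $\mathbb E\prod_k(\psi_k^\downarrow)^{m_k}$, with nonnegative integer exponents, span $\mathcal S_n$.*

**Proof.** We use the argument of Chow (1961); see also Dubey and Shapley (1979). Suppose that distinct games $G,G'\in\mathcal G_n$ have the same vector $\psi$, and have $\omega$ and $\omega'$ winning coalitions. Let $g$ be the difference of their winning indicators. Represent $G$ with $q>1/2$ and with no coalition of weight exactly $q$.

Equality of the indices gives $\sum_Sg(S)(w(S)-1/2)=0$. Hence
$$0<\sum_Sg(S)\big(w(S)-q\big)=(1/2-q)(\omega-\omega').$$
Thus $\omega<\omega'$, and by symmetry $\omega'<\omega$, a contradiction.

It follows that $\psi^\downarrow$ determines the game up to relabeling, so every symmetric statistic is a polynomial in $\psi^\downarrow$. Symmetrizing a statistic does not change its average, and Theorem 7 applies. ∎

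By a *power index* we mean a map $\phi:\mathcal G_n\to\Delta_n$ that commutes with relabeling, vanishes on dummies, and respects the order of the weights. These maps form a convex polytope. "Almost every" refers to Lebesgue measure on its affine hull.

**Theorem 14.** *For almost every power index $\phi$, the average of $\phi_1^\downarrow$ has a knot at every critical quota whose reduced denominator exceeds $n$. In particular, it has at least $|K_n|-n^2$ knots.*

**Proof.** Fix such a quota $q_0$, and take $G$ from Corollary 10. We first show that $\beta(G)$ is not constant on the non-dummies.

If $w_i\ge w_j$, then $\psi_i-\psi_j$ is a positive multiple of the number of sets $S\subset V\setminus\{i,j\}$ for which $S\cup\{i\}$ wins and $S\cup\{j\}$ loses. Players with equal indices are therefore interchangeable. If all $m$ non-dummies had equal indices, $G$ would be the rule requiring some number $j$ of their votes. Its largest quota would be $j/m$, contrary to the choice of $q_0$.

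Now modify $\beta$ on the relabelings of $G$ by dividing power equally among the non-dummies. This gives another power index. The average power of the largest player changes by a nonzero multiple of the probability of $G$, which has a knot at $q_0$.

The difference of the two pieces at $q_0$ is thus a nonconstant affine function of $\phi$, and it vanishes on a set of measure zero. There are finitely many $q_0$ to consider. ∎

### 4.3. The normalized Penrose–Banzhaf index

By Proposition 12, the average absolute index becomes arbitrarily smooth at any fixed quota as $n$ grows. Normalization destroys this property. The proof is given in Appendix B.

**Theorem 15.** *Fix $m\ge3$. For all sufficiently large $n$, the derivative of order $m-1$ of $\mathbb E(\beta_n^\downarrow)$ has a nonzero jump at $q=1-1/m$. Thus this average has exactly the smoothness $C^{m-2}$ guaranteed there by Theorem 7.*

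In particular, for all large $n$, the average normalized power of the smallest player is not twice differentiable at the two-thirds quota.

## 5. Concluding remarks

For uniformly distributed weights, the degree bound and the smoothness conditions given by the rank are the only constraints shared by all averages. The number of polynomial pieces is typically superexponential, even among indices satisfying the usual axioms of voting power. Short piecewise formulae therefore depend on special structure, such as linearity.

Two questions about the normalized Penrose–Banzhaf index remain open. We do not know how many knots its averages have, since Theorem 14 does not exclude cancellation for a particular index. We also do not know whether, for every rational quota, the smoothness bound of Theorem 7 is attained by this index once $n$ is large.

## Appendix A. Proof of Theorem 5

Put $\sigma=b/(b-a)>2$, and write its fractional part as $t=u/v$, where
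$$0\le u<v=b-a<D_p/2 .$$
We construct a system of equations of the form $x(S)=1$ in $\lfloor\sigma\rfloor+p+O(\ln p)$ unknowns. It will have a unique real solution, which is nonnegative and has total $\sigma$. A nonsingular square subsystem is then a witness for $1-q$, and Proposition 3 completes the proof.

**Step 1: a binary matrix.** Index rows and columns by residues modulo $p$. Let $Q$ be the matrix of Paley (1933), with $Q_{ij}=1$ exactly when $j-i$ is a nonzero square. Let $Z$ be the cyclic shift, with $Z_{ij}=1$ exactly when $j-i=1$. Then $M=Q-Z$ is binary.

By the quadratic Gauss sum formula, $(2Q+I)^2=\pm pI$ on vectors with zero sum, where $\pm p\equiv1\pmod4$. Consequently
$$Q^2+Q\in\mathbb ZI+\mathbb ZJ .$$
It also follows that all eigenvalues of $M$, including the eigenvalue $(p-3)/2$ on constants, have modulus at least $(\sqrt p-3)/2\ge1$. Circulant matrices are normal, so
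$$|\det M|\ge D_p,\qquad\|M^{-1}\|_2\le1 .$$

Append to $M$ the top rows of $I$, $Z$ and $J$, obtaining a binary $(p+3)\times p$ matrix $\widehat M$. We claim that its rows generate $\mathbb Z^p$.

Identify a row with the circulant matrix having that top row. The rows of $\widehat M$ then generate the subgroup
$$(M)+\mathbb ZI+\mathbb ZZ+\mathbb ZJ$$
of the ring $\mathbb Z[Z]$, where $(M)$ is the ideal generated by $M$. This subgroup contains $I$. It is closed under multiplication by $Z$, because $ZJ=J$ and $Z^2+Z\equiv Q^2+Q$ modulo $M$. It is therefore the whole ring, as claimed.

**Step 2: a three-dimensional lattice.** Let $\Gamma$ be the orthogonal projection of $\mathbb Z^{p+3}$ onto the orthogonal complement of the column space of $\widehat M$.

By Step 1, $\widehat M$ has an integer left inverse. Hence $\widehat M\mathbb Z^p$ contains all integer points of the column space. By the Cauchy–Binet formula, the covolume of $\Gamma$ is
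$$\det(\widehat M^T\widehat M)^{-1/2}\le1/D_p .$$

Minkowski's second theorem bounds the product of the successive minima of a three-dimensional lattice by $6/\pi$ times its covolume. Also, $\Gamma$ is generated by vectors of length at most $1$. Hence it contains independent vectors $g_1,g_2,g_3$ with
$$|g_i|\le1,\qquad |g_1||g_2||g_3|\le2/D_p .$$
Set $R_i=\lceil1/|g_i|\rceil$. Then $R_1R_2R_3\ge D_p/2>v$.

Every $\gamma\in\Gamma$ has an integer preimage with entries of modulus at most $|\gamma|+p/2$. To find one, write any integer preimage as $\gamma+\widehat My$ and subtract $\widehat My'$, where $y'$ is $y$ rounded to the nearest integer vector.

**Step 3: encoding $t$.** Expand
$$u=u_1+R_1u_2+R_1R_2u_3,\qquad v=v_1+R_1v_2+R_1R_2v_3,$$
with digits $0\le u_i,v_i<R_i$. Define
$$\begin{aligned}L_1&=v_1y_1-u_1+R_1y_2,\\ L_2&=v_2y_1-u_2+R_2y_3-y_2,\\ L_3&=v_3y_1-u_3-y_3.\end{aligned}$$
Since $L_1+R_1L_2+R_1R_2L_3=vy_1-u$, the system $L_1=L_2=L_3=0$ has a unique solution, and in it $y_1=t$. The bounds $|v_it-u_i|\le R_i-1$ give $|y_2|,|y_3|\le1$.

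With $y_0=1$, write $\sum_iL_ig_i=\sum_{l=0}^3y_l\gamma_l$. Each $\gamma_l$ belongs to $\Gamma$ and has length at most $3$. Choose integer preimages $d_l$ with entries of modulus at most $p$, and consider
$$\widehat Mz=\sum_{l=0}^3y_ld_l,\qquad y_0=1.\tag{4}$$
Projection shows that (4) can be solved for $z$ exactly when all $L_i$ vanish. Thus (4) has a unique solution $(y,z)$. Its first $p$ equations give $\|z\|_2\le4p^{3/2}\le p^2$.

Shift $y_2,y_3$ up by $1$ and every $z_j$ up by $p^2$, adjusting $d_0$ accordingly. The system keeps the form (4). All entries of the $d_l$ now have modulus below $2p^3$, and the solution satisfies
$$y_1=t,\qquad0\le y_2,y_3\le2,\qquad0\le z_j\le2p^2 .$$
Choose $B=2^h\in(2p^3,4p^3]$ and rewrite the equations as
$$(\widehat Mz)_i+\sum_l(B-d_{l,i})\,y_l=B\sum_ly_l\qquad(1\le i\le p+3).\tag{5}$$
Each coefficient $B-d_{l,i}$ is a sum of distinct numbers from $1,2,\dots,2^h$.

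**Step 4: players.** Put $\delta=2^{-h-5}$. Introduce $p$ players with weights $\delta z_j$. For each $l=0,\dots,3$, introduce a *ladder* of players with weights
$$\delta y_l\cdot(1,1,2,4,\dots,2^{e_l-1}),\qquad (e_0,e_1,e_2,e_3)=(h+4,h+5,h+1,h+1).$$
Ladder $0$ has total $1/2$, and ladder $1$ has total $t$. The first $p$ players and ladders $2$ and $3$ together weigh at most $1/32+1/4$. Add one player to make their total $1/2$, and call the resulting set $X$.

Impose the following *groups* of equations. Each group says that certain coalitions have equal weights.

1. Each member of a ladder, after the first, weighs as much as its predecessors together. This gives one group per such member.
2. The $p+3$ left sides of (5) and their common right side, multiplied by $\delta$, are equal. By the binary expansions above, each of them is the weight of a coalition.
3. The set $X$ weighs as much as ladder $0$.

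Impose also the normalization that $X$ and ladder $0$ together weigh $1$.

These equations determine all weights. The ladder equations force the displayed form for some real numbers $y_l$. The last group and the normalization force $y_0=1$. Then (5) determines $y$ and $z$, and the total of $X$ determines the remaining weight. The total weight so far is $1+t$.

**Step 5: a common right side.** There are $g=O(\ln p)$ groups. Order them so that their common values satisfy
$$0=s_0\le s_1\le\dots\le s_g\le s_{g+1}=1 .$$
Add players indexed by $j=0,\dots,g$, with weights $s_{j+1}-s_j$. Let $F_j$ consist of the added players with indices at least $j$, so that it weighs $1-s_j$.

Replace group $j$ by the equations $x(S\cup F_j)=1$, one for each of its coalitions $S$. Keep the normalization and add $x(F_0)=1$. These equations imply the old ones, so they determine the old weights. They then determine each $x(F_j)$, and hence the new weights.

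The total is now $2+t$. Finally, add $\lfloor\sigma\rfloor-2$ players, each with its own equation $x_i=1$. The total becomes $\sigma$, and the number of players is $\lfloor\sigma\rfloor+p+O(\ln p)$. ∎

## Appendix B. Proof of Theorem 15

Throughout, $m$ is fixed and $n\to\infty$. Put $\varepsilon=1-q$. Call a set *light* if its complement wins. In $G(w,q)$, this means that its weight is at most $\varepsilon$.

**Step 1: a formula for the jump.** Let $\pi=(T_1,\dots,T_m)$ be an ordered partition of $V$ into nonempty blocks. Let $R_\pi w$ be obtained by rescaling each block to weight $1/m$.

The block totals of $W$ have the Dirichlet density $g_\pi(t)\propto\prod_jt_j^{|T_j|-1}$ and are independent of $R_\pi W$. Let $\nu_\pi$ be the law of $R_\pi W$ multiplied by $g_\pi(1/m,\dots,1/m)$.

For $\nu_\pi$-almost every $w$, the blocks are the only sets of weight exactly $1/m$. For $I\subset\{1,\dots,m\}$, let $G_I$ be the game whose light sets are those of weight below $1/m$, together with the blocks $T_j$, $j\in I$. Each $G_I$ has representations arbitrarily close to $(w,1-1/m)$. Put
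$$D_\pi f(w)=\sum_I(-1)^{m-|I|}f(G_I),\qquad \mathcal J(f)=\sum_\pi\int D_\pi f\,d\nu_\pi .$$

We claim that the jump of $\bar f^{(m-1)}$ at $1-1/m$ is $\mathcal J(f)$ times a nonzero constant depending only on $m$. It suffices to consider the indicator that all members of a family $\mathcal T$ are light, since these indicators span all statistics. For such $f$, the value $D_\pi f(w)$ is $1$ if $\mathcal T$ contains every block and all its other members weigh less than $1/m$. Otherwise it is $0$.

Suppose first that $\mathcal T$ contains no partition into $m$ blocks, so that $\mathcal J(f)=0$. In the coordinates $x=w/\varepsilon$, consider the polytope
$$\{x\ge0:\ x(V)\le m+1,\ x(T)\le1\text{ for }T\in\mathcal T\}.$$
As in Theorem 7, a face at height $m$ has dimension $n-z-d$, where $z$ coordinates vanish and $d$ members of $\mathcal T$, each of weight $1$, span $\mathbf 1$ on the support. These sets cover the support, so $d\ge m$. If $z=0$ and $d=m$, they form a partition, which is excluded. Hence the dimension is at most $n-m-1$, and Lemma 8 shows that there is no jump.

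Suppose next that $\mathcal T$ contains the blocks of $\pi$. Then $\bar f=0$ for $\varepsilon<1/m$. For $\varepsilon=1/m+h$ with small $h>0$, the admissible block totals form a simplex of volume $(mh)^{m-1}/(m-1)!$. Dominated convergence gives
$$\bar f(1-1/m-h)=\frac{(mh)^{m-1}}{(m-1)!}\Big(\int D_\pi f\,d\nu_\pi+o(1)\Big)\qquad(h\downarrow0).$$
If $\mathcal T$ contains only this partition, the integral equals $\mathcal J(f)/m!$. If it contains two, all the integrals vanish, because the blocks of a partition cannot all weigh at most $1/m$ with one inequality strict. This proves the claim.

**Step 2: the integrand.** For $w\in\Delta_n$, let $\mathcal D(w)=\{T:w(T)<1/m\}$ and define
$$N=|\mathcal D(w)|,\qquad \eta_i=\sum_{T\in\mathcal D(w)}(1-2\cdot1_{i\in T}),\qquad H=\sum_i\eta_i,\qquad \beta_*=\min_i\eta_i/H .$$
The $\eta_i$ are swing counts, so $0\le\eta_i\le N$. Also $\sum_iw_i\eta_i\ge(1-2/m)N$. The family $\mathcal D(w)$ contains all subsets of the $\lfloor n/m\rfloor-1$ lightest players. Therefore
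$$N/3\le H\le nN,\qquad N\ge2^{\lfloor n/m\rfloor-1}.\tag{6}$$

Take $f=\beta_n^\downarrow$. For $n>m$, the lightest player $i$ is $\nu_\pi$-almost surely unique, and has the least index in every $G_I$. With $v_j=1-2\cdot1_{i\in T_j}$ and $s_j=1-2|T_j|/n$,
$$f(G_I)=\frac{\eta_i+\sum_{j\in I}v_j}{H+n\sum_{j\in I}s_j}.$$
Express the mixed difference as the integral of the mixed derivative over $[0,1]^m$. Since $H$ is exponentially large, we obtain, uniformly,
$$D_\pi f=(-1)^{m-1}(m-1)!\,n^{m-1}H^{-m}\big(\Theta+o(1)\big),$$
where
$$\Theta=\sum_jv_j\prod_{l\ne j}s_l-m\,n\beta_*\prod_ls_l .$$
We have $|\Theta|\le2m$, since $n\beta_*\le1$. If every $s_j$ equals $1-2/m$, then $\sum_jv_j=m-2$ gives
$$\Theta=m(1-2/m)^m(1-n\beta_*).$$

Give the pairs $(\pi,w)$ the probability measure proportional to $H^{-m}d\nu_\pi$. To prove $\mathcal J(f)\ne0$ for large $n$, it now suffices to establish two facts:

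- **(a)** $|T_j|/n\to1/m$ in probability, for every $j$;
- **(b)** $n\beta_*\le1-c$ with probability tending to $1$, for some $c>0$.

By (6), we may replace $H$ with $N$ in this measure, provided that we bound the exceptional probabilities exponentially.

**Step 3: regular weights.** Write $o_\delta(1)$ for a quantity bounded in modulus, for all large $n$, by a function of $\delta$ that tends to zero with $\delta$.

Removing the $\lceil\delta n\rceil$ heaviest members of a set, or all members if there are fewer, removes at least a fraction $\delta$ of its weight. Counting the possible removed sets gives
$$\#\{T:(1-\delta)w(T)<1/m\}\le e^{n\,o_\delta(1)}N(w).\tag{7}$$

Call $w$ *$(\alpha,\gamma)$-regular* if its $\lceil\gamma n\rceil$ heaviest players together weigh less than $\alpha$, and no interval of length $\gamma/n$ contains $n/3$ or more of its coordinates. Put $Y=\mathbb E\,N(W)^{-m}\ge2^{-mn}$. We claim that for every $\alpha\in(0,1)$ there are $\gamma,c>0$ such that, for large $n$,
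$$\mathbb E\big[N(W)^{-m};\ W\text{ not }(\alpha,\gamma)\text{-regular}\big]\le e^{-cn}Y.\tag{8}$$

For the first condition, fix a set $B$ of $k=\lceil\gamma n\rceil$ players. The normalized weight vector $U$ on $V\setminus B$ is independent of $W(B)$. Let $N'$ count the sets $T\subset V\setminus B$ with $U(T)<1/m$. Always $N(W)\ge N'$.

The event $W(B)\le3\gamma$ has probability at least $1/2$, by Markov's inequality. On this event, (7) applied to $U$ gives $N(W)\le2^ke^{n\,o_\gamma(1)}N'$. Hence $\mathbb E(N')^{-m}\le e^{n\,o_\gamma(1)}Y$.

Furthermore, $W(B)$ is distributed as the $k$-th smallest of $n-1$ independent uniform variables, so
$$\Pr(W(B)\ge\alpha)\le\binom{n-1}{k-1}(1-\alpha)^{n-k}.$$
Summing over $B$, failure of the first condition contributes at most $e^{n\,o_\gamma(1)}(1-\alpha)^nY$ to (8).

For the second condition, let $j=\lceil n/3\rceil$. Any $j$ coordinates of $W$ have joint density at most $n^j$. The condition therefore fails with probability at most $2^nn^j(2\gamma/n)^{j-1}$. Since $N\ge1$ and $Y\ge2^{-mn}$, a sufficiently small $\gamma$ gives (8).

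**Step 4: proof of (a).** Let $E_\pi$ be the event that $|mW(T_j)-1|\le\delta$ for all $j$. On $E_\pi$, the density of the block totals is within a factor $e^{O(\delta n)}$ of its value at $(1/m,\dots,1/m)$. By (7), $N(W)$ and $N(R_\pi W)$ agree within a factor $e^{n\,o_\delta(1)}$. Thus, for every measurable set $A$,
$$\int_AN^{-m}d\nu_\pi=e^{n\,o_\delta(1)}\,\mathbb E\big[N(W)^{-m};\ E_\pi,\ R_\pi W\in A\big].\tag{9}$$
As $\delta$ is arbitrary, each partition has mass $\int N^{-m}d\nu_\pi\le e^{o(n)}Y$.

If all weights are below $\delta^3$ and $\delta$ is small, Chebyshev's inequality shows that $E_\pi$ holds for at least half of the $m^n$ assignments of players to blocks. By (8) with $\alpha=\delta^3$, and by (9), the total mass is at least $e^{-o(n)}m^nY$.

By Hoeffding's inequality, only an exponentially small fraction of assignments have some $|T_j|/n$ at more than a fixed distance from $1/m$. This proves (a).

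Now take $\gamma_0$ from (8) for $\alpha=1/18$, and put $\gamma=\gamma_0/2$. For small $\delta$, on $E_\pi$, the map $R_\pi$ sends $(1/18,\gamma_0)$-regular vectors to $(1/9,\gamma)$-regular ones. Indeed, it changes each weight by a factor $1+O(\delta)$. Any $n/3$ weights lying in an interval of length $\gamma/n$ are at most $4/n$, so they move by $O(\delta/n)$.

Choose $\delta$ small in (9) and use (8). It follows that $w$ is $(1/9,\gamma)$-regular outside an exponentially small fraction of the total mass.

**Step 5: proof of (b).** Let $w$ be $(1/9,\gamma)$-regular. We use Cramér's exponential change of measure.

Put $x_i=nw_i$ and $V'=\{i:w_i\le n^{-1/2}\}$. At most $\sqrt n$ players lie outside $V'$, so $w(V')>8/9$. Choose $\theta>0$ such that
$$\sum_{i\in V'}w_ip_i=\frac1m,\qquad p_i=\frac1{1+e^{\theta x_i}} .$$
Since $w_ip_i\le1/(\theta n)$, we have $\theta\le m$. Outside the $\lceil\gamma n\rceil$ heaviest players, $x_i\le1/\gamma$. Hence
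$$\frac29\le w(V')-\frac2m=\sum_{i\in V'}w_i\tanh\frac{\theta x_i}2\le\frac19+\frac{\theta}{2\gamma},$$
and $\theta\ge2\gamma/9$.

Form a random set $T\subset V'$ by including its possible members independently with probabilities $p_i$. The probability of a given $T$ has the form
$$L^{-1}e^{-\theta n(w(T)-1/m)}$$
for a constant $L$. By Chebyshev's inequality, $|w(T)-1/m|<2n^{-1/4}$ with probability at least $3/4$. There are thus at least $e^{-o(n)}L$ such sets, and (7) gives $N\ge e^{-o(n)}L$.

Each subset of $V'$ of weight below $1/m$ has probability at least $1/L$, and extends to at most $2^{\sqrt n}$ members of $\mathcal D(w)$. Fix $A\subset V'$ and $\delta>0$. By Hoeffding's inequality, the fraction of $T\in\mathcal D(w)$ with
$$\Big||T\cap A|-\sum_{i\in A}p_i\Big|>\delta n$$
is at most $e^{o(n)-2\delta^2n}$. The players outside $V'$ contribute only $O(\sqrt n)$, so uniformly over all $A\subset V$,
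$$\sum_{i\in A}\frac{\eta_i}N=\sum_{i\in A}\tanh\frac{\theta x_i}2+o(n).\tag{10}$$

Let $A_-$ and $A_+$ consist of the $\lfloor n/4\rfloor$ lightest and heaviest players. On $A_-$ we have $x_i\le2$. By regularity, the values of $x_i$ on $A_+$ exceed those on $A_-$ by at least $\gamma$. Since $2\gamma/9\le\theta\le m$, formula (10) gives a constant $c>0$ such that, for large $n$,
$$H-n\min_i\eta_i\ \ge\ \sum_{i\in A_+}\eta_i-\sum_{i\in A_-}\eta_i\ \ge\ cnN\ \ge\ cH .$$
Thus $n\beta_*\le1-c$. This proves (b) and the theorem. ∎
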